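# Identifiability of Coarse-Grained Brownian Dynamics: All Potentials on Tori, and a Dimension Threshold for Tame Euclidean Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral estimation of a metastable system usually starts from a sequence of bin labels recorded at a fixed lag. We ask what the law of this sequence determines when the hidden process is a Brownian dynamics, that is, a gradient diffusion with a smooth potential and a constant diffusion tensor. The dimension, the tensor, the potential and the observation functions are all unknown, and the observation functions need only be continuous almost everywhere. The *core* of a system is what remains after deleting the coordinates that are unobserved and evolve independently of the others. We prove that two systems on flat tori have the same observed law if and only if their cores differ by a rigid motion. No genericity is assumed, and we describe exactly which eigenfunctions are visible in the data. For tame (o-minimal) systems on Euclidean spaces, the same classification holds if the core has dimension at most three, and in every dimension under a rank condition at one point. Explicit examples show that this condition cannot be dropped in any dimension above three. The results concern identifiability and give no estimation rates.

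## 1 INTRODUCTION

A standard model for conformational changes of molecules, and for many other metastable phenomena, is the Brownian dynamics

$$\mathrm dx_t=-\nabla V(x_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t \tag{1}$$

on a Euclidean space or, for angular variables and periodic boxes, on a flat torus. Its slow behavior is described by the leading eigenvalues and eigenfunctions of the Markov propagator. The state $x_t$ is seldom available for estimating them. Simulation data are reduced to a few bins, and an experiment may report only whether one distance exceeds a threshold.

Projected Markov models (Noé et al., 2013) treat such data as a function of a hidden Markov process. They suggest that the spectrum can be estimated with a poor discretization, even when some dimensions are not observed at all. Wu (2014) built a Bayesian nonparametric estimator on this idea for an unknown number of spectral components, and Wu et al. (2015) gave an approach through linear realizations. These works truncate the spectrum. They leave open which features of the hidden system the data determine, and whether a bad discretization can conceal an eigenfunction entirely.

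For finite chains this is the identifiability problem of Blackwell and Koopmans (1957). There, continuous families of different chains can have the same observed law (Kienker, 1989; Ito et al., 1992). For deterministic systems, Takens (1981) recovers the dynamics from a generic smooth observable. His theorem has been applied to molecular data (Wang and Ferguson, 2016), and stochastic versions with generic observables have been proposed (Garcia et al., 2026). But coordinate thresholds and regular grids are not generic, and neither are potentials with symmetries. Results for diffusions sampled at a fixed lag, such as Nickl (2024), use the full state. In scenery reconstruction on a torus (Gross, 2020), the observed set is unknown but the dynamics is given.

We solve the identifiability problem for (1) on flat tori, for all smooth potentials and all almost everywhere continuous observation functions. The law of the labels determines the potential and the bins up to a rigid motion, apart from coordinates that are both unobserved and independent. The only further loss of eigenfunctions comes from symmetries shared by the potential and the bins. On Euclidean spaces the answer depends on the dimension. For tame systems the same classification is true up to dimension three. In higher dimensions it can fail, and it holds under an explicit rank condition. Throughout, the competing models are also Brownian dynamics, on state spaces of the same kind but of any dimension.

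Section 2 describes the model, and Section 3 defines the core. Section 4 states the theorems, and Section 5 draws consequences for spectral estimation. Complete proofs are in the supplementary material that follows the references.

## 2 BACKGROUND

### 2.1 COARSE-GRAINED BROWNIAN DYNAMICS

A *system* is a triple $S=(M,V,\chi)$ satisfying the following assumption.

**Assumption 1.** *The state space is $M=\mathbb R^d/\Lambda$, where $\Lambda$ is a full lattice (a torus system) or $\{0\}$ (a Euclidean system). The potential $V$ is smooth, and $\mu=e^{-V}\mathrm dx$ is a probability measure. The observation functions $\chi_1,\dots,\chi_K$ are Borel, nonnegative and continuous almost everywhere, and they sum to one.*

Functions on $M$ are identified with $\Lambda$-periodic functions on $\mathbb R^d$. A linear change of variables turns any constant positive definite diffusion tensor into the one in (1), so an unknown tensor is covered. The assumption allows noisy measurements, as well as crisp bins whose boundaries have measure zero.

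Let $x_t$ be the stationary solution of (1), and fix a lag $\tau>0$. Given the path, labels $y_0,y_1,\dots$ are drawn independently with $\Pr(y_n=k\mid x_{n\tau})=\chi_k(x_{n\tau})$. The law of $\{y_n\}$ is the *observed law* of $S$. Systems are always compared at the same lag and with the same labels.

For a word $w=k_0\cdots k_n$, put $p_w(x)=\Pr(y_0\cdots y_n=w\mid x_0=x)$. The *visible space* $\mathcal H$ is the closed span of all $p_w$ in $L^2(\mu)$. It is invariant under the propagator. On a torus, the probability of reading $w$ backward from step $0$ and $w'$ forward from step $n\ge1$ is

$$\sum_\lambda\lambda^n\langle p_w,\Pi_\lambda p_{w'}\rangle_\mu, \tag{2}$$

where $\Pi_\lambda$ projects onto an eigenspace of the propagator. The coefficient matrix of $\lambda^n$ has rank equal to the multiplicity of $\lambda$ on $\mathcal H$. So $\mathcal H$ carries exactly the spectral components that occur in the data.

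### 2.2 HALF-WEIGHTED OPERATORS

Wu (2014) symmetrizes a transition matrix with the square root of its stationary distribution. In the same way, multiplication by $\psi=e^{-V/2}$ turns the negative generator of (1) into the Schrödinger operator

$$H=-\Delta+W,\qquad W=\tfrac14|\nabla V|^2-\tfrac12\Delta V, \tag{3}$$

on $L^2(M,\mathrm dx)$. It is nonnegative and essentially self-adjoint on $C_c^\infty(M)$, and $\psi$ spans its kernel (Grigor'yan, 2009). With $P=e^{-\tau H}$,

$$\Pr(y_0\cdots y_n=k_0\cdots k_n)=\langle\psi,\chi_{k_0}P\chi_{k_1}\cdots P\chi_{k_n}\psi\rangle. \tag{4}$$

Formula (4) is unchanged by unitary transformations. For finite chains this freedom destroys identifiability.

**Example 2** (cf. Kienker, 1989). Let $\mathbf H$ be the half-weighted matrix of a reversible chain with positive transition probabilities and stationary distribution $\boldsymbol\pi$. Suppose the bins are crisp and one of them contains at least three states. Let $\mathbf R$ be a small rotation of the coordinates in that bin which fixes $\sqrt{\boldsymbol\pi}$. Then $\mathbf R\mathbf H\mathbf R^\intercal$ is the half-weighted matrix of a chain with the same observed law. In general the two chains differ by more than a relabeling.

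## 3 THE CORE OF A SYSTEM

Call a linear subspace $Z\subset\mathbb R^d$ *inert* if

$$V(\xi+z)=V_0(\xi)+V_1(z),\qquad \chi(\xi+z)=\chi_0(\xi)\ \text{ a.e.},\qquad \xi\in Z^\perp,\ z\in Z.$$

The first condition says that every Hessian $\nabla^2V(x)$ maps $Z$ into itself. Hence sums of inert subspaces are inert, and there is a largest one. Let $X$ be its orthogonal complement. The *core* of $S$ is $(X,V_0,\chi_0)$.

Equivalently, $X$ is the smallest subspace that contains the directions on which $\chi$ depends and is invariant under all Hessians of $V$. This is a nonlinear analogue of the observable part of a linear system (Kalman, 1963).

Two cores are *congruent* if an affine isometry $\gamma$ of $X$ onto $X'$ satisfies

$$V_0'\circ\gamma=V_0+\text{const},\qquad\chi_0'\circ\gamma=\chi_0\ \text{ a.e.}$$

Two Euclidean systems with congruent cores have the same observed law, because the projection of $x_t$ to $X$ solves (1) with potential $V_0$.

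The same holds for two torus systems. The common periods of $V_0$ and $\chi_0$ form a closed group $\Lambda_0$ containing the projection of $\Lambda$. This group contains no line, since such a line would enlarge the inert subspace. So $\Lambda_0$ is a full lattice, and the observed law is that of the stationary dynamics on $X/\Lambda_0$.

## 4 IDENTIFIABILITY THEOREMS

### 4.1 FLAT TORI

**Theorem 3.** *Two torus systems, of any dimensions, have the same observed law if and only if their cores are congruent.*

Let $\Gamma_S$ be the group of isometries of $X$ that preserve both $V_0$ and $\chi_0$. It contains $\Lambda_0$ with finite index.

**Theorem 4.** *For a torus system, $\mathcal H$ consists exactly of the functions in $L^2(\mu)$ that depend only on the core coordinate and are invariant under $\Gamma_S$.*

### 4.2 EUCLIDEAN SPACES

A Euclidean system is *tame* if $W$ and $\chi$ are definable in an o-minimal expansion of the real field (van den Dries, 1998). By Wilkie (1996), this includes all potentials and bins given by finite formulas in arithmetic operations, roots, exponentials, logarithms and inequalities. Examples are polynomial potentials with Gaussian wells, observed through grids or Voronoi cells.

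Put $W^{[1]}=W$ and $W^{[j+1]}=\nabla W\cdot\nabla W^{[j]}$. The *rank condition* says that the vectors $\nabla W^{[j]}(a)$, $j\geq1$, span the whole space at some point $a$. It holds, for instance, if $W$ has a critical point where the Hessian has distinct nonzero eigenvalues. Near that point the leading term of the relevant determinant is a Vandermonde determinant.

**Theorem 5.** *Let $S$ be a tame Euclidean system whose core has dimension at most three or satisfies the rank condition. A Euclidean system $S'$, of any dimension and not necessarily tame, has the same observed law as $S$ if and only if their cores are congruent.*

**Theorem 6.** *Let $d\ge4$ and $r^2=x_2^2+x_3^2+x_4^2$. Let $\psi,\psi'$ be the positive normalized ground states on $\mathbb R^d$ of*

$$-\Delta+|x|^2+4x_1^2r^2\qquad\text{and}\qquad-\Delta+|x|^2+(x_1^2-r^2)^2.$$

*For the potentials $V=-2\log\psi$ and $V'=-2\log\psi'$, the processes $|x_t|$ and $|x_t'|$ have the same law. With the unit ball and its complement as bins, the two systems are tame, each is its own core, and they are not congruent.*

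### 4.3 METHOD OF PROOF

By (4), equal observed laws give an operator $T$ that intertwines both the dynamics and the observations. We study the functions whose multiplication operators $T$ carries to multiplication operators.

Unique continuation for waves shows that this class is closed under taking distance functions. That step comes from the boundary control method, in the form used by Belishev (2012) to reconstruct manifolds without symmetries. It yields a partition into equidistant sets, of the kind studied by Kapovitch and Lytchak (2022).

The difficulty is that these sets need not be points. A high-frequency limit shows that the class is also closed under $(f,h)\mapsto h(x+\nabla f(x))$. This is a form of Egorov's theorem, and similar conjugations appear in quantum control (Beauchard and Pozzoli, 2024). On a torus it forces the sets to be unions of parallel subtori. Then $T$ splits into intertwiners of lower dimension, for which differences of the potential act as new observations, and induction applies.

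On Euclidean spaces we use convexity to find an affine subspace that is a union of these sets, following the soul construction (Cheeger and Gromoll, 1972; Boltner, 2007). Dilation about this subspace separates $W$ from $\Delta$. Theorem 6 adapts the Dirichlet–Neumann transplantation of Levitin et al. (2006).

## 5 APPLICATIONS

### 5.1 ARBITRARY DISCRETIZATIONS

Call $V$ *irreducible* if its Hessians have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. On a torus this condition is open, by compactness of the Grassmannians. It is dense because the Hessians at two points can be perturbed freely. If $V$ is irreducible and $\chi$ is not almost everywhere constant, the system is its own core. Theorems 3 and 4 therefore give the following.

**Corollary 7.** *Let $S$ be a torus system with $V$ irreducible and $\chi$ not almost everywhere constant. After a rigid motion, every torus system with the same observed law has the form $V'(x,z)=V(x)+U(z)$, $\chi'(x,z)=\chi(x)$. If the translations in $\Lambda$ are the only isometries preserving $V$, then also $\mathcal H=L^2(\mu)$.*

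The conditions on $V$ do not involve the discretization. For such a potential, a single two-bin split of one angle determines the whole landscape and all eigenfunctions, at any lag. An eigenfunction whose projection to the bins vanishes is absent from the two-time correlation matrix, but it appears in (2) for longer words.

### 5.2 BAYESIAN INFERENCE

Let a standard Borel parameter $\theta$ index torus systems, possibly of varying dimension, and suppose the list $J(\theta)$ of word probabilities is Borel. Let $\Phi(\theta)$ be a real Borel function that depends only on the congruence class of the core. Then, for every prior and almost every $\theta$ under it, the posterior of $\Phi$ converges almost surely to the point mass at $\Phi(\theta)$.

Indeed, by ergodicity $J(\theta)$ is almost surely a function of the data. By Theorem 3, $\Phi$ is constant on the fibers of $J$, so it is a Borel function of $J$ by Lusin's separation theorem. The martingale argument of Doob (1949) completes the proof.

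## 6 CONCLUSION

For Brownian dynamics on a flat torus, the observed law determines the core up to a rigid motion. Eigenfunctions are lost only through independence or symmetry. Tame Euclidean systems are also classified by their cores up to dimension three, and beyond that under a rank condition which cannot be dropped. We have not classified all Euclidean exceptions. Estimation rates, position-dependent diffusion and non-reversible dynamics are also outside these results.

# SUPPLEMENTARY MATERIAL

## A INTERTWINERS AND PAIRED FUNCTIONS

An *intertwiner* is a bounded operator $T:L^2(M)\to L^2(M')$ with $Te^{isH}=e^{isH'}T$ for all real $s$. It intertwines all bounded Borel functions of $H$ and $H'$. By elliptic regularity it maps $C_c^\infty(M)$ to smooth functions.

**Lemma 8.** *If $S$ and $S'$ have the same observed law, there is an intertwiner $T$ with $T\chi_k=\chi_k'T$ and $T\psi=\psi'$. It is a partial isometry with initial space $\psi\mathcal H$.*

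*Proof.* Let $A$ be a product of factors $P$ and $\chi_k$, and let $A'$ be the corresponding primed product. If no two factors $\chi_k$ are adjacent, summing (4) over unspecified labels gives $\langle\psi,A\psi\rangle=\langle\psi',A'\psi'\rangle$.

Since $0\le P\le I$ and $P$ is injective, the polynomials $I-(I-P)^n$ converge strongly to $I$. They have no constant term. Inserting them between adjacent factors extends the equality to all products. It also shows that the vectors $A\psi$ have closed span $\psi\mathcal H$.

Hence $A\psi\mapsto A'\psi'$ extends to an isometry on $\psi\mathcal H$. This subspace reduces $P$ and each $\chi_k$. Extend the isometry by zero on its complement. ∎

For the next two lemmas, $T$ is any nonzero intertwiner. Both spaces are Euclidean or both are tori. On tori we allow arbitrary smooth $W,W'$ and dimension zero.

The Borel sets $A\sqcup A'\subset M\sqcup M'$ with $T1_A=1_{A'}T$ form a $\sigma$-algebra $\mathcal B$ containing the null sets. Since $T\ne0$, neither $M$ nor $M'$ belongs to it. A function on $M\sqcup M'$ is *paired* if it is $\mathcal B$-measurable. We denote its two restrictions by $h,h'$ when needed. By functional calculus, a bounded real function is paired exactly when $Th=h'T$. For the operator of Lemma 8 we have $T^*\psi'=\psi$, so paired functions have the same joint laws under $\mu$ and $\mu'$.

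Write $a\sim b$ if every continuous paired function agrees at $a$ and $b$. The equivalence classes are *leaves*, and a union of leaves is *saturated*. The distance $\operatorname{dist}(a,C)$ is measured within the space, $M$ or $M'$, that contains $a$.

**Lemma 9.**

1. *A nonempty open set $O\in\mathcal B$ meets both spaces, and $\operatorname{dist}(\cdot,O)$ is paired.*
2. *The same holds for every nonempty saturated set.*
3. *Every continuous function that is constant on leaves is paired.*
4. *Bounded Lipschitz paired functions are uniform limits of $C^{1,1}$ paired functions. In particular, the latter separate leaves.*

*Proof.* (1) We use two facts about $(\partial_s^2-\Delta+W)w=0$. Waves propagate with speed at most one (Chernoff, 1973). A smooth solution that vanishes on $(-\rho,\rho)\times O$, with $O$ open, vanishes at $(0,x)$ whenever $\operatorname{dist}(x,O)<\rho$ (Tataru, 1995; see Laurent and Léautaud, 2023, Section 3.5). In each space they give

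$$\overline{\operatorname{span}}\{\cos(s\sqrt H)u:\ |s|<\rho,\ u\in L^2(O)\}=L^2(\{\operatorname{dist}(\cdot,O)<\rho\}).$$

Finite speed gives the inclusion from left to right. If $v$ is orthogonal to the left side, then $\cos(s\sqrt H)v$ vanishes on $(-\rho,\rho)\times O$. Mollifying in $s$ makes this solution smooth, and unique continuation shows that $v$ is orthogonal to the right side.

The operators $T$ and $T^*$ map the left sides for $M$ and $M'$ into each other. So $T$ intertwines their orthogonal projections, and $\{\operatorname{dist}(\cdot,O)<\rho\}\in\mathcal B$. Letting $\rho\to\infty$ shows that $O$ meets both spaces.

(2) By the Lindelöf property, a leaf $F$ is the zero set of a continuous paired function $h\ge0$. The paired functions $\operatorname{dist}(\cdot,\{h<1/n\})$ increase to $\operatorname{dist}(\cdot,F)$. The set where this limit is finite belongs to $\mathcal B$, so $F$ meets both spaces. For a saturated set, take the infimum over the leaves through a countable dense subset.

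(3) The sets $\{h\le c\}$ are closed and saturated, so they belong to $\mathcal B$ by (2).

(4) The inf-convolution

$$h_\varepsilon(x)=\inf_F\Big[h(F)+\frac{\operatorname{dist}(x,F)^2}{2\varepsilon}\Big],$$

where $F$ runs over leaves, is paired by (2) and (3). The same holds for sup-convolutions. For bounded uniformly continuous $h$, the sup-convolution of $h_\varepsilon$ with parameter $\varepsilon/2$ is $C^{1,1}$ and tends uniformly to $h$ (Lasry and Lions, 1986). Apply this to $\min(1,\operatorname{dist}(\cdot,F))$ to separate leaves. ∎

Thus leaves are *equidistant*: the distance to one leaf is constant along every other leaf. Closures of saturated sets are saturated.

Define the linear space

$$E_a=\{\nabla f(a): f\text{ is }C^1\text{ and paired}\}.$$

**Lemma 10.** *If $f$ is $C^1$ and paired, and $h$ is continuous and paired, then $h(x+\nabla f(x))$ is paired. If $a\sim b$, the rule $\nabla f(a)\mapsto\nabla f(b)$ defines a linear isometry $O_{ab}$ of $E_a$ onto $E_b$, and*

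$$a+v\sim b+O_{ab}v\qquad\text{for all }v\in E_a. \tag{5}$$

*Proof.* We may assume that $h$ is bounded. Fix $u\in C_c^\infty(M)$. Put $u_\lambda=e^{i\lambda f}u$ and $s=1/(2\lambda)$, and let $\lambda\to\infty$.

First, $\|e^{-isH}u_\lambda-e^{is\Delta}u_\lambda\|\to0$. On a torus this holds because $W$ is bounded. On $\mathbb R^d$, take $\eta\in C_c^\infty$ equal to one on the support of $u$. Duhamel's formula gives

$$\|e^{-isH}u_\lambda-\eta e^{is\Delta}u_\lambda\|\le s(\|\eta W\|_\infty+\|\Delta\eta\|_\infty)\|u\|+2s\|\nabla\eta\|_\infty\|\nabla u_\lambda\|.$$

The same estimate holds with $W=0$. The claim follows because $s\|\nabla u_\lambda\|$ is bounded and $\|\nabla\eta\|_\infty$ can be chosen arbitrarily small.

Next, for every character $e^{ik\cdot x}$ of $M$,

$$\int e^{ik\cdot x}|e^{is\Delta}u_\lambda|^2=\int e^{ik\cdot x+is|k|^2}e^{i\lambda[f(x+k/\lambda)-f(x)]}u(x+k/\lambda)\overline{u(x)}\,\mathrm dx\longrightarrow\int e^{ik\cdot(x+\nabla f)}|u|^2.$$

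Put $U_\lambda=e^{-isH}e^{i\lambda f}$. By Lévy's continuity theorem and polarization, $U_\lambda^*hU_\lambda$ converges weakly to multiplication by $h(x+\nabla f(x))$. The same holds on $M'$. Intertwining by $T$ passes to weak limits, which proves the first assertion.

If $a\sim b$, we now have $h(a+t\nabla f(a))=h(b+t\nabla f(b))$ for all $t$. For $h\in C^1$, differentiation at zero shows that $\nabla h\cdot\nabla f$ agrees at $a$ and $b$. So $O_{ab}$ is a well-defined isometry, and (5) follows. ∎

The last lemma converts information about continuous functions and $W$ into information about $\chi$ and $V$.

**Lemma 11.**

1. *For $T$ as in Lemma 8, there is a countable family $\mathcal F=\{h_{k,c}\}$ of bounded Lipschitz paired functions such that $\chi_k=\sup\{c:h_{k,c}=0\}$ almost everywhere on both spaces.*
2. *If a system satisfies $W(\xi+z)=W_0(\xi)+W_1(z)$ for an orthogonal splitting, then $V(\xi+z)=V_0(\xi)+V_1(z)$. Up to constants, $V_0$ is determined by $W_0$, compatibly with isometries.*

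*Proof.* (1) Let $c$ run through a countable dense set of reals for which all level sets $\{\chi_k=c\}$ are null in both spaces. The interior $O_{k,c}$ of $\{\chi_k>c\}$ differs from that set by a null set, so it lies in $\mathcal B$. Put $h_{k,c}=\min(1,\operatorname{dist}(\cdot,O_{k,c}))$. The formula holds at every continuity point of $\chi_k$.

(2) On a torus, $W_0$ and $W_1$ are bounded, and hence periodic under the respective projections of $\Lambda$. Let $\psi_i$ be the positive ground state of $-\Delta+W_i$ on the torus obtained by dividing by all periods of $W_i$. Then $\psi_0\psi_1$ is a positive $\Lambda$-periodic eigenfunction of $H$, so it is proportional to $\psi$.

On $\mathbb R^d$, testing $H\ge0$ on products shows that both operators $-\Delta+W_i$ are bounded below. The tensor sum of their Friedrichs extensions agrees with $H$ on the operator core $C_c^\infty\otimes C_c^\infty$, so it equals $H$. Its one-dimensional lowest eigenspace is the tensor product of their lowest eigenspaces. Again $\psi=\psi_0\psi_1$. In both cases $V_0=-2\log\psi_0$ up to a constant. ∎

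## B PROOFS OF THEOREMS 3 AND 4

Let $M,M'$ be tori with smooth functions $W,W'$. Let $\mathcal F$ be any family of continuous functions on $M\sqcup M'$. A *matching* for these data is an affine isometry $\gamma$ of a linear subspace $E\subset\mathbb R^d$ onto a linear subspace $E'\subset\mathbb R^{d'}$ such that

$$h(\xi+z)=h'(\gamma\xi+z'),\qquad W(\xi+z)-W(z)=W'(\gamma\xi+z')-W'(\gamma0+z') \tag{6}$$

for all $h\in\mathcal F$, $\xi\in E$, $z\perp E$ and $z'\perp E'$. We say that it *relates* the points $\xi+z$ and $\gamma\xi+z'$.

**Proposition 12.** *Let $T$ be an intertwiner with $Th=h'T$ for all $h\in\mathcal F$. If a continuous function $g$ on $M\sqcup M'$ agrees at every two points related by a matching, then $Tg=g'T$. In particular, a matching exists if $T\ne0$.*

*Proof.* The last assertion follows from the first by taking $g=1$ and $g'=0$. For the first, assume $T\neq0$ and use induction on $d$.

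Let $k=\max_a\dim E_a$. If $k=0$, which includes the case $d=0$, there is only one leaf. Then the zero subspaces give a matching that relates all points, so $g$ is constant. Assume now that $k\ge1$.

*Step 1: leaves are unions of parallel subtori.* Choose $a\in M$ with $\dim E_a=k$, and let $F$ be the part of its leaf in $M$. For $b\in F$, let $G_b$ be the closure in $M\times M$ of $\{(v,O_{ab}v):v\in E_a\}$. This is a subtorus.

Let $f$ be $C^1$ and paired. By (5), $f(a+p)=f(b+q)$ for all $(p,q)\in G_b$. Hence

$$\nabla f(a)\cdot p=\nabla f(b)\cdot q\qquad\text{for all }(p,q)\text{ tangent to }G_b.$$

If $G_b=G_c$, we may take $(p,q)=(\nabla f(a),\nabla f(c))$. This gives $\nabla f(b)\cdot\nabla f(c)=|\nabla f(a)|^2$. The three gradients have the same length, so $\nabla f(b)=\nabla f(c)$.

A torus has only countably many subtori. Thus $\nabla f$ takes countably many values on $F$, and it is constant on each connected component of $F$.

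Near a point of $F$, choose $C^1$ paired functions $f_1,\dots,f_k$ with independent gradients. By maximality of $k$, the gradient of every $C^1$ paired function lies in their span nearby. By Lemma 9(4), $F$ is therefore locally a level set of $(f_1,\dots,f_k)$. So $F$ is a compact $C^1$ submanifold with normal space $E_b$ at $b$.

Put $E=E_a$ and $Z=E^\perp$. The component of $F$ through $a$ has constant tangent space $Z$. It is therefore a translate of a subtorus $N=Z/(Z\cap\Lambda)$. Moreover $O_{a,a+z}$ is the identity for $z\in Z$, so (5) gives $a+v+z\sim a+v$ for all $v\in E$. Hence all continuous paired functions on $M$ are invariant under $Z$.

The same argument at a point $a'\sim a$ of $M'$ gives $E'$, $Z'$ and $N'$. By (5), an affine isometry identifies $E'$ with $E$ so that $h'=h$ for every continuous paired function. We make this identification.

*Step 2: the leaves in $E$ are orbits.* Let $\Gamma$ be the group of isometries of $E$ that preserve all continuous paired functions. It contains the projections of both lattices. It is discrete, because $(f_1,\dots,f_k)$ is injective on a ball $B_0\subset E$ about the projection of $a$, where the gradients remain independent.

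By (5), the leaf of each $b\in B_0$ meets $E$ in $\Gamma b$. If $\xi_1\sim\xi_2$, equidistance gives $\operatorname{dist}(b,\Gamma\xi_1)=\operatorname{dist}(b,\Gamma\xi_2)$ for all $b\in B_0$. If the two orbits were different, finitely many bisecting hyperplanes would cover $B_0$. So they are equal. By Lemma 9(3), every continuous $\Gamma$-invariant function of $\xi$ is paired.

*Step 3: $T$ splits along the group.* The cylinders $E\times N$ and $E\times N'$ cover $M$ and $M'$. For a compactly supported function $U$ on $E\times N$, define $\widetilde TU$ by summing over deck translations, applying $T$, and lifting to $E\times N'$. On smooth functions, $\widetilde T$ intertwines the lifted operators $H,H'$ and multiplication by smooth $\Gamma$-invariant functions.

Regard $U(\xi)$ as a function on $N$, and put $H_\xi=-\Delta_z+W(\xi+\cdot)$. Define $H'_\xi$ likewise. We claim that there are bounded operators $T_\gamma:L^2(N)\to L^2(N')$ with

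$$(\widetilde TU)(\xi')=\sum_{\gamma\in\Gamma}T_\gamma U(\gamma^{-1}\xi'),\qquad T_\gamma H_\xi=H'_{\gamma\xi}T_\gamma\quad(\xi\in E). \tag{7}$$

Call a point of $E$ regular if its stabilizer is trivial. Such a point has a ball $B$ around it whose $\Gamma$-translates are disjoint. Let $U$ be smooth with compact support over $B$. Each $\beta\in C_c^\infty(B)$ extends to a $\Gamma$-invariant function, so

$$\widetilde T(\beta U)(\gamma\xi)=\beta(\xi)\,\widetilde TU(\gamma\xi),\qquad\xi\in B.$$

If $U(b)=0$, we can write $U=\sum_i(\xi_i-b_i)U_i$ with smooth $U_i$ compactly supported over $B$. Then $\widetilde TU(\gamma b)=0$. Thus $\widetilde TU(\gamma b)=T_\gamma(b)U(b)$ for a linear map $T_\gamma(b)$ on $C^\infty(N)$, and $T_\gamma(b)v$ is smooth in all variables.

Now evaluate $H'\widetilde TU=\widetilde THU$ at $\gamma b$. If $U=(\xi_i-b_i)v$ near $b$, we obtain $\partial_i[T_\gamma(\xi)v]=0$ at $b$. So $T_\gamma(\xi)$ is locally constant on the regular set. If $U=v$ near $b$, we then obtain $H'_{\gamma b}T_\gamma(b)v=T_\gamma(b)H_bv$.

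The sets $B\times N$ and $\gamma B\times N'$ embed in the two tori. Testing on products therefore gives $\|T_\gamma(b)\|\le\|T\|$. Using an invariant cutoff, we get the sum in (7) for every $U\in C_c^\infty(E\times N)$ and every regular $\xi'$, with coefficients $T_\gamma(\gamma^{-1}\xi')$.

It remains to show that these coefficients do not jump. Fix any $b\in E$ and $b'\in\Gamma b$. Take $U$ supported close to $b$ and equal to $e^{\omega\cdot(\xi-b)}v$ near $b$. Near $b'$, the regular set is a finite union of connected open cones with vertex $b'$. On each cone,

$$\widetilde TU(\xi')=\sum_{\gamma b=b'}e^{(R_\gamma\omega)\cdot(\xi'-b')}\,T_\gamma(\gamma^{-1}\xi')v,$$

where $R_\gamma$ is the linear part of $\gamma$ and the coefficients are constant. Choose $\omega$ so that these vectors $R_\gamma\omega$ are distinct. The coefficients are then determined by the Taylor series at $b'$. Since $\widetilde TU$ is smooth, they are the same on all cones. As $E$ is connected, each $T_\gamma$ is constant. This proves (7), and the sum formula extends to compactly supported $U\in L^2$.

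*Step 4: induction.* Fix $\gamma\in\Gamma$. By (7), $T_\gamma$ is an intertwiner for $H_0$ on $N$ and $H'_{\gamma0}$ on $N'$. For every $\xi\in E$, it also intertwines multiplication by

$$W(\xi+\cdot)-W(\cdot)\qquad\text{and}\qquad W'(\gamma\xi+\cdot)-W'(\gamma0+\cdot).$$

Take these functions as the given family on $N\sqcup N'$. If $\gamma_1$ is a matching for these data, adding its two identities (6) shows that $\gamma\oplus\gamma_1$ is a matching for the original data.

So for each $\xi$, the functions $g(\xi+\cdot)$ and $g'(\gamma\xi+\cdot)$ agree at related points of $N$ and $N'$. Since $\dim N<d$, the induction hypothesis shows that $T_\gamma$ intertwines them. Formula (7) now gives $Tg=g'T$. ∎

*Proof of Theorem 3.* Section 3 proves sufficiency. Suppose the observed laws agree. Apply Proposition 12 with $T$ from Lemma 8 and $\mathcal F$ from Lemma 11(1). We obtain a matching $\gamma:E\to E'$.

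By (6) and Lemma 11, the subspaces $E^\perp$ and $E'^\perp$ are inert. The map $\gamma$ identifies the remaining observation functions, and it identifies the remaining potentials up to a constant. It therefore carries the largest inert subspace within $E$ to the one within $E'$, and induces a congruence of the cores. ∎

*Proof of Theorem 4.* Each $p_w$ depends only on the core coordinate and is $\Gamma_S$-invariant. For the converse, take $S'=S$ in Lemma 8, so that $T$ is the projection onto $\psi\mathcal H$. By the preceding proof, every matching induces an element of $\Gamma_S$.

Let $g$ be a continuous $\Gamma_S$-invariant function of the core coordinate. Proposition 12 gives $T(g\psi)=gT\psi=g\psi$, so $g\in\mathcal H$. Averaging over the finite group $\Gamma_S/\Lambda_0$ shows that these functions are dense in the stated subspace. ∎

## C PROOF OF THEOREM 5

Only necessity remains to be shown. Replace $S$ by its core, which is again tame, and take $T$ from Lemma 8. Then $S$ has no nonzero inert subspace.

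*Step 1: an affine saturated set.* Consider nonempty closed saturated sets $C\sqcup C'$ with both parts convex. Choose one that minimizes $\dim C+\dim C'$. We show that $C$ and $C'$ are affine.

The function $q=\frac12\operatorname{dist}(\cdot,C\sqcup C')^2$ is $C^1$ and paired, and $x-\nabla q(x)$ is the nearest-point projection. By Lemma 10, the set

$$O=\{x:q(x-2\nabla q(x))<q(x)\}$$

is saturated. It consists of the points at which $\nabla q(x)$ is not orthogonal to the corresponding affine hull. So the union $\partial$ of the two relative boundaries equals $\overline O\cap(C\sqcup C')$, and it is saturated.

Suppose $\partial\ne\emptyset$. Then $b=\operatorname{dist}(\cdot,\partial)$ is paired and concave on $C$ and $C'$. If it attains its supremum there, its maximizers form a convex saturated set of smaller dimension, a contradiction.

Otherwise its superlevel sets $C_j$ in $C\sqcup C'$ leave every compact set as the level rises to the supremum. Fix $a\in C$. A subsequence of $\operatorname{dist}(\cdot,C_j)-\operatorname{dist}(a,C_j)$ converges locally uniformly on both spaces to a paired function $\ell$. The limit is convex, because the parts of $C_j$ are convex. It is concave, because the distributional Hessian of any distance function is at most $I/\operatorname{dist}$.

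Thus $\ell$ is affine on each space. It decreases at unit rate along a ray in $C$, obtained as a limit of shortest segments from $a$ to $C_j$. Intersecting with $\{\ell=0\}$ lowers the dimension, again a contradiction. So every minimizer has affine parts.

Next, every leaf $F_0\subset C\sqcup C'$ is within bounded distance of all points of $C$. Otherwise the saturated sets

$$G_j=\{x\in C\sqcup C':\operatorname{dist}(x,F_0)\ge j\}$$

are all nonempty. For $a\in F_0\cap C$, a subsequence of $\operatorname{dist}(a,G_j)-\operatorname{dist}(\cdot,G_j)$ converges to a convex paired function. It vanishes at $a$ and is positive somewhere on $C$. The set where it is nonpositive in $C\sqcup C'$ is another minimizer. Its parts are thus affine and of unchanged dimension, which is impossible for a proper subset.

Choose orthonormal coordinates $(\xi,z)$ and $(\xi',z')$ with $C=\{\xi=0\}$ and $C'=\{\xi'=0\}$. Now $q=|\xi|^2/2$. By Lemma 10 with $f=(s-1)q$, composition with $(\xi,z)\mapsto(s\xi,z)$ preserves continuous paired functions.

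*Step 2: the potential is paired.* Put $D=\xi\cdot\nabla_\xi$. On test functions, $T$ intertwines $H$ and $q$ with their primed versions. It therefore also intertwines

$$A=[q,H]=2D+\dim\xi,\qquad B=-\tfrac12[H,A]=2\Delta_\xi+DW,$$

and the multiplication operator

$$g=2B-\tfrac12[B,A]=D^2W+2DW.$$

Test functions form an operator core for multiplication by $g$, so $g$ is paired. The function $w(s)=W(s\xi,z)$ satisfies $(s^3w')'=s\,g(s\xi,z)$ and is smooth at zero. Hence

$$\widehat W(\xi,z):=W(\xi,z)-W(0,z)=\int_0^1s^{-3}\int_0^s\sigma\,g(\sigma\xi,z)\,\mathrm d\sigma\,\mathrm ds.$$

This holds on both spaces, so $\widehat W$ is paired.

*Step 3: the directions $z$ and $z'$ are inert.* Let $f$ be $C^1$ and paired. By Lemma 10, the squared gradient of $f(s\xi,z)$ is paired. Undoing the dilation shows that $s^2|\nabla_\xi f|^2+|\nabla_zf|^2$ is paired for every $s>0$. Thus $|\nabla_zf|$ is paired.

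Suppose also that $f$ is definable on $M$. We claim that $\nabla_zf=0$. Let $n=\dim C$, and suppose $|\nabla_zf(a)|>0$ at some $a\in M$. By equidistance, $|\nabla_zf|$ is bounded below on a neighborhood of fixed radius around the whole leaf of $a$. On that leaf $|\xi|$ is constant, and by Step 1 the leaf is within bounded distance of all points of $C$. So for some $R,c>0$ and all large $\rho$,

$$\int_{|\xi|\le R,\ \|z\|_\infty\le\rho}|\nabla_zf|\ge c\rho^n.$$

Step 1 and equidistance also show that all leaves in $\{|\xi|\le R\}$ meet one compact set. So $f$ is bounded there. By the monotonicity and uniform finiteness theorems for definable functions (van den Dries, 1998), $f$ has a bounded number of monotonicity intervals on each line, uniformly over lines. Integrating along coordinate lines bounds the integral by $O(\rho^{n-1})$, a contradiction. Since $|\nabla_zf|$ is paired, it vanishes on $M'$ as well.

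Apply this to $\widehat W$ and to the regularizations, from Lemma 9(4), of the functions $h_{k,c}$. They are definable on $M$, since definability is preserved by interiors, infima and suprema. By Lemma 11, the directions $z$ are inert for $S$ and the directions $z'$ are inert for $S'$.

Hence $C$ is a point. For every $C^1$ paired function, $|\nabla_zf|$ now vanishes on $M$, and so on $M'$. By Lemma 9(4), no continuous paired function depends on $z'$. We discard $z'$ and keep the marginal of $\mu'$ and the potential of the coordinates $\xi'$.

The variables $|\xi|$ and $|\xi'|$ have the same law, and both vectors have smooth positive densities. Comparing the probabilities of small balls shows that their dimensions agree. Both spaces are now $\mathbb R^d$. The functions $|x|^2$ and $W-W(0)$ are paired, dilations permute leaves, and (5) and equidistance still hold.

By Lemma 11, it suffices to find an isometry $\gamma$ with $h'\circ\gamma=h$ for all continuous paired $h$.

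*Step 4: full rank or rank one.* Let $k=\max_a\dim E_a$. If $k=d$, then (5) gives the isometry. The rank condition implies $k=d$, because Lemma 10 shows inductively that each $W^{[j]}$, $j\ge2$, is paired.

If $k=1<d$, then $E_a=\mathbb Ra$ for $a\ne0$. All continuous paired functions are then radial, and the identity map works. For $d\le3$, only the case $d=3$, $k=2$ remains.

*Step 5: rank two in $\mathbb R^3$ gives an axis.* Choose a $C^{1,1}$ paired function whose gradient is not radial at a unit vector $a$. As in Step 1 of Proposition 12, the component of the leaf through $a$ is a submanifold. Here it is a closed $C^{1,1}$ curve $c(s)$ on the unit sphere.

Use arclength, and put $e=c'$ and $\nu=c\times e$. Almost everywhere, $\nu'=-\kappa e$ for a bounded function $\kappa$, and $e'\cdot c=-1$. By (5), for each $C^1$ paired $h$, the *profile*

$$\theta\mapsto h\big(\cos\theta\,c(s)+\sin\theta\,\nu(s)\big)$$

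does not depend on $s$. Differentiation in $s$ gives $(\cos\theta-\kappa\sin\theta)\,e\cdot\nabla h=0$. By continuity, $e(s)\cdot\nabla h=0$ on the whole great circle $e(s)^\perp$, for every $s$. Where two distinct such circles cross, every $\nabla h$ is therefore radial.

Let $\Theta$ be the set of angles at which all profiles have zero derivative. It contains no interval. If it did, varying $\theta$ and $s$ would give two curves in a single leaf $F$, passing through a point $b$ with independent tangents. Take the point $w$ nearest to $b$ in another leaf on the sphere. By equidistance, $b$ is also a nearest point of $F$ to $w$. So $w-b$ is orthogonal to both tangents, and $w=-b$. But then $b$ is the only point of $F$ in this sphere, a contradiction.

Since $e'\cdot c=-1$ and $e'$ is bounded, there is $\delta>0$ with $e(s)\ne\pm e(s_0)$ whenever $0<s-s_0<\delta$. On this interval, a crossing point of $e(s)^\perp$ with $e(s_0)^\perp$ varies continuously and has its angle in $\Theta$. It is therefore constant.

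Overlapping these intervals gives a single unit vector $p$ orthogonal to all $e(s)$. So $c$ is a circle of latitude about $p$, and the great circles are its meridians. Hence all continuous paired functions are invariant under rotations about $p$. The same argument gives an axis in $M'$.

*Step 6: the axes can be matched.* By (5), a linear isometry identifies a meridian plane in each space so that all continuous paired functions agree. Let the two axes lie at angles $0$ and $\theta_0$ in this plane.

The group $\Gamma$ of isometries of the plane preserving these functions is discrete and fixes the origin. It contains the reflections in both axes. So it is dihedral of some order $2m$, and $m\theta_0\in\pi\mathbb Z$. The distance from a point of the plane to a closed rotationally invariant set is attained within the plane. The argument of Step 2 of Proposition 12 therefore applies, and the leaves meet the plane in $\Gamma$-orbits. In particular, $|x|\cos m\theta$ extends by rotation to a paired function.

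Suppose $m$ is even. Condition both measures on $|x|<\varepsilon$ and let $\varepsilon\to0$. The two spherical means of $\cos m\theta$ must agree. They are

$$\frac14\int_0^{2\pi}\cos m\theta\,|\sin\theta|\,\mathrm d\theta=\frac1{1-m^2}\qquad\text{and}\qquad\frac{\cos m\theta_0}{1-m^2}.$$

So $m\theta_0\in2\pi\mathbb Z$. If $m$ is odd, the same holds after possibly adding $\pi$ to $\theta_0$, which does not change the axis.

In both cases a rotation in $\Gamma$ carries one axis to the other. The resulting isometry of the meridian planes extends to the required isometry of $\mathbb R^3$. ∎

## D PROOF OF THEOREM 6

The coordinates $x_5,\dots,x_d$ are independent Ornstein–Uhlenbeck processes with the same law in both systems. So it suffices to prove equality of the laws for $d=4$.

Consider functions that are even in $x_1$ and radial in $(x_2,x_3,x_4)$. This subspace contains both ground states. It is invariant under both operators and under multiplication by functions of $|x|$.

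Multiply such a function by $r$ and extend it oddly in $r$. Up to a constant factor, this is a unitary map onto the space $\mathcal S\subset L^2(\mathbb R^2)$ of functions that are even in $x_1$ and odd in $r$. In planar polar coordinates $(\rho,\theta)$, the two operators become

$$L=-\Delta+\rho^2+\rho^4\sin^22\theta,\qquad L'=-\Delta+\rho^2+\rho^4\cos^22\theta.$$

Let $R$ be the operator of rotation by $\pi/4$. Both $R$ and $R^{-1}$ intertwine $L$ with $L'$, and hence so does

$$J=(R+R^{-1})/\sqrt2.$$

The operator $J$ is self-adjoint and commutes with functions of $\rho$. It also commutes with the two coordinate reflections, so it preserves $\mathcal S$. On $\mathcal S$ we have $R^4=-I$, and therefore $J^2=I$.

Thus $J$ is a unitary equivalence on $\mathcal S$ that preserves all radial observations and sends one ground state to the other, up to sign. Formula (4), with arbitrary time increments, shows that $|x_t|$ and $|x_t'|$ have the same law.

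The functions $W=\Delta\psi/\psi$ and $W'=\Delta\psi'/\psi'$ are polynomials, so both systems are tame. A ball is invariant under no nonzero translation, so each system is its own core. A congruence would carry $W$ to $W'$, and its linear part would carry $4x_1^2r^2$ to $(x_1^2-r^2)^2$. This is impossible, because the first polynomial vanishes on a hyperplane and the second vanishes on none. ∎
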